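# A Counting Proof of Recovery under Subset Random Sampling of Finite Time-vertex Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset random sampling observes a finite time-vertex graph signal (FTVGS) at random entries of a random submatrix. Sheng, Shu, Feng and Hu gave a sufficient number of samples for reconstruction, which proceeds by completing the submatrix exactly and then inpainting the rest. Their proof relies on Recht's matrix completion theorem. We give a short proof that uses no completion theorem. It counts the sets on which another low-rank matrix can disagree with the submatrix, according to how they meet a random cross of rows and columns. The only result quoted beyond linear algebra and elementary probability is the matrix Chernoff inequality. The proof needs fewer samples, does not involve the condition number, and gives a higher success probability. We also show that the theorem is false if read as exact recovery of the unselected rows, and we bound the error there instead.

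## I. Introduction

Data recorded over time on the vertices of a graph form an FTVGS, a matrix with one row per vertex and one column per instant. Such matrices are often smooth and of low rank, so one hopes to reconstruct them from few entries. When the spectral support is unknown, it is natural to choose these entries at random.

Sheng *et al.* [1] studied a scheme that first selects some rows and columns and then samples only inside the resulting submatrix. Their main theorem says that the signal can be recovered with high probability. The proof transfers rank and incoherence to the submatrix through successive singular value decompositions (SVDs). It then completes the submatrix by Recht's theorem [2] and passes the result to total variation (TV) inpainting. Most of the work lies inside [2].

We replace this chain by a counting argument. Completion fails only if the samples miss every position at which some other low-rank matrix differs from the true one. The number of such sets of positions is controlled by their intersections with a cross of $r$ rows and $r$ columns, where $r$ is the rank. A random cross is likely to meet any given set in a small fraction of its positions. A union bound then finishes the proof.

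Two points fix the scope of the result.

- **Meaning of recovery.** Exact recovery of the whole signal is impossible under the hypotheses of [1], as Section V shows. Both [1] and its extended version [3, Sec. IV-B] acknowledge that some error remains. We prove the theorem in the sense used in its proof: exact completion of the submatrix, followed by inpainting.
- **Decoder.** The theorem of [1] names no decoder. We use the completion of least rank and make no claim about running time. The route through [2] has the additional benefit of a convex program.

## II. Related Works

Candès and Recht [4] proved exact matrix completion by constructing a dual certificate for nuclear norm minimization. Gross [5] and Recht [2] shortened the construction with the golfing scheme. Recht's proof combines a duality argument, four concentration estimates, and an iteration over batches of samples. Hariri [6] and Yan *et al.* [7] recently reached the optimal order $\mu nr\log n$ for $\mu$-incoherent $n\times n$ matrices by finer moment estimates.

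Srebro, Alon and Jaakkola [8] counted sign patterns of low-rank matrices to bound prediction error. The closest work to ours is [7, Theorem B.1 and Remark B.6]. It proves uniqueness of the least-rank completion at the optimal order, over any field. As outlined in [7, Sec. 1.1], on which our comparison rests, it combines coordinate peeling with the zero-pattern bound of Rónyai, Babai and Ganapathy [9]. Thus the use of zero patterns for exact completion is not new. Our contribution is that one random cross and Markov's inequality suffice, with no peeling, for the theorem of [1] with its explicit constant. Like [1], and unlike [7], we have a quadratic dependence on the rank.

The remaining ingredients are classical: the skeleton formula [10], and determinantal sampling of bases with its formula for the marginals [11]. Counting sets through their intersection with a random basis parallels Karger's count of small cuts by spanning trees [12].

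## III. Model

Let $\mathcal G$ be an undirected graph on $N$ vertices. An FTVGS of length $T$ is a matrix $\mathbf X\in\mathbb C^{N\times T}$. Two positions are *neighbors* if they are adjacent vertices at one instant, or consecutive instants at one vertex. Logarithms are natural. The assumptions are those of [1].

**Assumption 1.** The matrix $\mathbf X$ has rank $r$, with $1\le r<\min\{N,T\}$. A constant $C$ bounds its time-vertex gradient, its second differences in time, and the Laplacian quadratic form of each column.

In particular, neighboring entries differ by at most $C$. We use smoothness only in this form, and only for inpainting.

**Assumption 2.** For some $\mu_1,\mu_2\ge1$, the thin SVD $\mathbf X=\mathbf U\boldsymbol\Sigma\mathbf V^*$ satisfies
$$
\|\mathbf U(i,:)\|_2^2\le\frac{\mu_1r}{N},\qquad \|\mathbf V(j,:)\|_2^2\le\frac{\mu_2r}{T}\qquad\text{for all }i,j.
$$

## IV. Method

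The sampling scheme of [1] is as follows.

**Procedure 1 (subset random sampling).**

1. Choose a uniformly random set $\mathcal I$ of $m$ rows.
2. Independently choose a uniformly random set $\mathcal J$ of $k$ columns.
3. Observe $\mathbf X$ on a list $\mathcal S$ of independent uniform positions in $\mathcal I\times\mathcal J$.

Write $|\mathcal S|$ for the number of draws, $n=\max\{m,k\}$, and $\mathbf M=\mathbf X(\mathcal I,\mathcal J)$. This submatrix is called $\mathbf X_{RC}$ in [1]. As there, we assume that for some $\delta,\epsilon\in(0,1)$,
$$
m\ge 3r\mu_1\frac{\log(2r/\delta)}{\epsilon^2},\qquad k\ge 3r\mu_2\frac{\log(2r/\delta)}{\epsilon^2}. \tag{1}
$$

Let $\kappa$ be the condition number of $\mathbf X$, let $\beta>1$ and $\eta\in[0,1)$, and put $h(\eta)=\eta+(1-\eta)\log(1-\eta)$. Theorem 1 of [1] asserts recovery from
$$
|\mathcal S|\ge\frac{32\beta\kappa^4r^2N}{(1-\eta)^3}\,\mu_1\mu_2\,\frac{m+k}{m}\log^2(2n) \tag{2}
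$$
samples with probability at least
$$
(1-\delta)^2(1-p)^2-\frac{6\log n}{(m+k)^{2\beta-2}}-n^{2-2\sqrt\beta},\qquad p=r^{1-h(\eta)}. \tag{3}
$$
The factor $(1-p)^2$ stands for a probability in [1], but as printed it can exceed $1$, for example when $r=3$ and $\eta=0$. We cap it at $1$.

Our proof uses two lemmas. A *cross* consists of $r$ rows $\mathcal I_0\subseteq\mathcal I$ and $r$ columns $\mathcal J_0\subseteq\mathcal J$ such that $\mathbf M(\mathcal I_0,\mathcal J_0)$ is invertible. Its set of positions is
$$
\Gamma=(\mathcal I_0\times\mathcal J)\cup(\mathcal I\times\mathcal J_0).
$$
The first lemma, proved in Appendix A, supplies a random cross that favors no row or column too much.

**Lemma 1.** *Under Assumptions 1 and 2 and condition (1), the following holds with probability at least $1-\delta$ over $\mathcal I,\mathcal J$. The matrix $\mathbf M$ has rank $r$, and there are independent random sets $\mathcal I_0,\mathcal J_0$ that always form a cross and satisfy, for all $i,j$,*
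$$
\mathbb P(i\in\mathcal I_0)\le a:=\frac{4\mu_1r}{m},\qquad \mathbb P(j\in\mathcal J_0)\le b:=\frac{4\mu_2r}{k}.
$$

An *error set* is a set of the form
$$
E=\{(i,j):\mathbf Y(i,j)\ne\mathbf M(i,j)\},\qquad \mathbf Y\in\mathbb C^{\mathcal I\times\mathcal J},\quad \operatorname{rank}\mathbf Y\le r,\quad \mathbf Y\neq\mathbf M.
$$
Given a cross, define for any set $E$ of positions
$$
\begin{aligned}
d(E)&=|E\cap(\mathcal I_0\times\mathcal J)|+|E\cap(\mathcal I\times\mathcal J_0)|,\\
v(E)&=d(E)+(m+k)\,|E\cap(\mathcal I_0\times\mathcal J_0)|.
\end{aligned}
$$
Both numbers depend only on $E\cap\Gamma$. The second lemma, proved in Appendix B, is deterministic.

**Lemma 2.** *Let $\mathbf M$ have rank $r$, and fix a cross. Every error set meets $\Gamma$. For each $D\subseteq\Gamma$, at most $(2n)^{v(D)}$ error sets $E$ satisfy $E\cap\Gamma=D$.*

The two lemmas give the main theorem, which is proved in Appendix C.

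**Theorem 1.** *Let $\mathbf X$ satisfy Assumptions 1 and 2 and be sampled by Procedure 1, subject to (1). Suppose that $\beta\ge1$ and*
$$
|\mathcal S|\ge48\,\beta\,\mu_1\mu_2\,r^2(m+k)\log(2n). \tag{4}
$$
*Then, with probability at least*
$$
1-\delta-(2n)^{2-3\beta}, \tag{5}
$$
*the submatrix $\mathbf M$ has rank $r$ and is the only matrix of rank at most $r$ that agrees with the samples.*

The guarantee of [1] follows for every value of its parameters, together with an error bound. Appendix D gives the details.

**Corollary 1.** *Under Assumptions 1 and 2 and conditions (1) and (2), the least-rank completion of the samples equals $\mathbf M$ with probability at least (5), and hence at least (3). On this event, any inpainting rule returns the same signal as if all of $\mathbf M$ had been observed. If $\mathcal G$ is connected, the TV inpainting problem has a solution. Moreover, copying the nearest entry of the completed submatrix gives a signal $\hat{\mathbf X}$ with*
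$$
|\hat{\mathbf X}(i,j)-\mathbf X(i,j)|\le C\Big(\operatorname{dist}_{\mathcal G}(i,\mathcal I)+\min_{j'\in\mathcal J}|j-j'|\Big)\quad\text{for all }i,j. \tag{6}
$$

Table I compares the two proofs.

**Table I. Two proofs of the recovery guarantee.**

| | [1], including [2] | This paper |
|---|---|---|
| Selecting rows and columns | Row-sampling bounds, successive SVDs, pseudoinverse estimates | Matrix Chernoff, Cauchy–Binet |
| Deterministic step | Approximate dual certificate | Schur complement, dimension count |
| Sampling entries | Four concentration estimates, golfing | Markov's inequality, union bound |
| Samples divided by $\beta\mu_1\mu_2r^2(m+k)$ | $\dfrac{32\kappa^4N}{(1-\eta)^3m}\log^2(2n)$ | $48\log(2n)$ |
| Decoder | Least nuclear norm | Least rank |

## V. Example

We show that (6) cannot be replaced by $\hat{\mathbf X}=\mathbf X$, whatever the decoder. Take
$$
N=T=2\cdot10^6,\qquad m=k=10^6,\qquad \mathbf X(i,j)=1+(-1)^{i+j}.
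$$
Then $r=2$ and $\mu_1=\mu_2=\kappa=1$. Choose $\delta=0.01$, $\epsilon=1/2$, $\eta=0$ and $\beta=4$. Condition (1) holds, the threshold (2) is less than $mk$, and (3) exceeds $0.98$.

Changing the signs of rows produces $2^N$ distinct signals with the same $r,\mu_1,\mu_2,\kappa$. On any fixed graph they satisfy Assumption 1 with a common constant, which scaling makes as small as desired.

Choose one of these signals uniformly at random, independently of the sampling. Given the sampled positions and the signs of the rows in $\mathcal I$, the observations are fixed, while the signal is uniform over $2^{N-m}$ possibilities. Every decoder therefore has average success probability at most $2^{-(N-m)}$. Hence some signal satisfying all the hypotheses is recovered exactly with probability at most $2^{-10^6}$, however large $|\mathcal S|$ is.

## VI. Conclusions

The completion guarantee for subset random sampling follows from counting error sets along a random cross. Besides shortening the proof, this removes the factors $\kappa^4$, $N/m$ and $(1-\eta)^{-3}$, and one logarithm, from the sample bound of [1]. Outside the selected submatrix, the assumptions give the error bound (6) but do not determine the signal.

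## Appendix A. Proof of Lemma 1

We use the matrix Chernoff inequality for sampling without replacement [13, Theorem 2.2]; see [14], [15] for complex matrices. Let $\mathbf W_1,\dots,\mathbf W_N$ be positive semidefinite $r\times r$ matrices of norm at most $R$ whose sum is the identity. Then a uniformly random $m$-set $\mathcal I$ satisfies
$$
\mathbb P\Big\{\lambda_{\min}\Big(\sum_{i\in\mathcal I}\mathbf W_i\Big)\le(1-\theta)\frac mN\Big\}\le r\exp\Big(-\frac{h(\theta)\,m}{NR}\Big),\qquad 0\le\theta<1.
$$

Let $\mathbf u_i=\mathbf U(i,:)$, and take $\mathbf W_i=\mathbf u_i^*\mathbf u_i$, $R=\mu_1r/N$ and $\theta=3/4$. Since $h(3/4)>1/3$, condition (1) shows that $\mathbf G=\sum_{i\in\mathcal I}\mathbf u_i^*\mathbf u_i$ satisfies $\lambda_{\min}(\mathbf G)>m/(4N)$, except with probability at most $\delta/2$.

For such an $\mathcal I$, give each $r$-set $\mathcal I_0\subseteq\mathcal I$ the probability $|\det\mathbf U(\mathcal I_0,:)|^2/\det\mathbf G$. By the Cauchy–Binet formula these probabilities sum to $1$, and for $i\in\mathcal I$,
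$$
\mathbb P(i\in\mathcal I_0)=1-\frac{\det(\mathbf G-\mathbf u_i^*\mathbf u_i)}{\det\mathbf G}=\mathbf u_i\mathbf G^{-1}\mathbf u_i^*\le\frac{4N}{m}\cdot\frac{\mu_1r}{N}=a.
$$

Construct $\mathcal J_0$ independently from $\mathbf V$ in the same way, excluding another event of probability at most $\delta/2$. Then $\mathbf M(\mathcal I_0,\mathcal J_0)=\mathbf U(\mathcal I_0,:)\boldsymbol\Sigma\mathbf V(\mathcal J_0,:)^*$ is invertible. In particular, $\mathbf M$ has rank $r$. ∎

## Appendix B. Proof of Lemma 2

Put $\mathbf K=\mathbf M(\mathcal I_0,\mathcal J_0)$ and $c=|D\cap(\mathcal I_0\times\mathcal J_0)|$. Let $\mathbf Y$ have rank at most $r$, and suppose that within $\Gamma$ it differs from $\mathbf M$ exactly on $D$. The matrix
$$
\begin{bmatrix}\mathbf K&\mathbf Y(\mathcal I_0,:)\\ \mathbf Y(:,\mathcal J_0)&\mathbf Y\end{bmatrix}
$$
arises from $\mathbf Y$ by repeating rows and columns and then changing $c$ entries. Its rank is therefore at most $r+c$, so the Schur complement $\mathbf Y-\mathbf Y(:,\mathcal J_0)\mathbf K^{-1}\mathbf Y(\mathcal I_0,:)$ has rank at most $c$. Thus
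$$
\mathbf Y=\big(\mathbf M(:,\mathcal J_0)+\mathbf A\big)\,\mathbf K^{-1}\big(\mathbf M(\mathcal I_0,:)+\mathbf B\big)+\mathbf P\mathbf Q, \tag{7}
$$
where $\mathbf A$ and $\mathbf B$ vanish outside $D$, $\mathbf P$ is $m\times c$, and $\mathbf Q$ is $c\times k$.

If $D=\emptyset$, then (7) determines $\mathbf Y$. Since it also applies to $\mathbf M$ itself, $\mathbf Y=\mathbf M$. Hence every error set meets $\Gamma$.

For the count we use the linear independence argument of [9]. Regard the free entries of $\mathbf A,\mathbf B,\mathbf P,\mathbf Q$ as separate variables. They form a vector $z$ of length $d(D)+(m+k)c=v(D)$. Let $f_{ij}(z)$ be the $(i,j)$ entry of the right side of (7), minus $\mathbf M(i,j)$. Each $f_{ij}$ has degree at most $1$ in each variable, and each variable occurs in only one row or only one column of the array $(f_{ij})$. Consequently every product
$$
g_E=\prod_{(i,j)\in E}f_{ij}
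$$
has degree at most $n$ in each variable. Such polynomials form a space of dimension $(n+1)^{v(D)}$.

For each error set $E$ with $E\cap\Gamma=D$, choose $z_E$ representing a matrix with that error set. Then $g_E(z_{E'})\ne0$ if and only if $E\subseteq E'$. When the sets are ordered by size, the matrix $\big(g_E(z_{E'})\big)$ is triangular with nonzero diagonal. The polynomials $g_E$ are therefore linearly independent, and there are at most $(n+1)^{v(D)}\le(2n)^{v(D)}$ of them. ∎

## Appendix C. Proof of Theorem 1

Fix $\mathcal I,\mathcal J$ for which the conclusion of Lemma 1 holds. Uniqueness fails exactly on the event $F$ that $\mathcal S$ misses some error set. It suffices to prove $\mathbb P(F)\le(2n)^{2-3\beta}$.

Draw the cross of Lemma 1 independently of $\mathcal S$. Call an error set $E$ *light* for this cross if
$$
\beta\log(2n)\,\big(v(E)+3d(E)\big)\le\frac{|\mathcal S|\,|E|}{mk}. \tag{8}
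$$

*Each error set is light with probability at least $1/3$.* By linearity of expectation and $\mu_1,\mu_2,r\ge1$,
$$
\mathbb E\big[v(E)+3d(E)\big]\le\big(4(a+b)+(m+k)ab\big)|E|\le32\mu_1\mu_2r^2(m+k)\frac{|E|}{mk}.
$$
By (4), the mean of the left side of (8) is at most $2/3$ of the right side. Markov's inequality gives the claim.

*For each cross, the samples are unlikely to miss a light error set.* Let $E$ be light and put $D=E\cap\Gamma$. Using (8), $\beta\ge1$ and $d(E)\ge|D|$, we get
$$
\mathbb P(\mathcal S\text{ misses }E)=\Big(1-\frac{|E|}{mk}\Big)^{|\mathcal S|}\le e^{-|\mathcal S||E|/(mk)}\le(2n)^{-v(D)-3\beta|D|}.
$$
By Lemma 2, $D$ is nonempty and arises from at most $(2n)^{v(D)}$ error sets. There are at most $n^{2t}$ sets $D$ of size $t$. With $x=n^2(2n)^{-3\beta}\le1/4$, the union bound gives
$$
\mathbb P(\mathcal S\text{ misses some light error set})\le\sum_{t\ge1}x^t\le\frac{4x}{3}=\frac{(2n)^{2-3\beta}}{3}. \tag{9}
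$$

Finally, for each outcome of $\mathcal S$ in $F$, select one error set that it misses. The cross is independent of $\mathcal S$, so the selected set is light with conditional probability at least $1/3$. The left side of (9), averaged over the cross, is therefore at least $\mathbb P(F)/3$. Hence $\mathbb P(F)\le(2n)^{2-3\beta}$. ∎

## Appendix D. Proof of Corollary 1

Condition (1) gives $n>3\log2>2$, so $32\log(2n)\ge32\log6>48$. Since $\kappa\ge1$, $N\ge m$ and $0\le\eta<1$, condition (2) implies (4). Also $1-\delta\ge(1-\delta)^2$ and $(2n)^{2-3\beta}\le n^{2-2\sqrt\beta}$, so (5) is at least (3). On the event of Theorem 1, the least-rank completion is unique and equals $\mathbf M$. Any inpainting rule therefore receives $\mathbf M$ as its input.

Now let $\mathcal G$ be connected. Join $(i,j)$ to a nearest position of $\mathcal I\times\mathcal J$ by a shortest path of neighbors. Its length is the quantity in parentheses in (6), and $\mathbf X$ changes by at most $C$ at each step. This proves (6).

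The same paths show that extensions of $\mathbf M$ with bounded total variation form a bounded set. The TV energy, regularized or not, is continuous and so attains its minimum over these extensions. ∎
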